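# The Price of a Plant Change in Self-Tuning Regulation with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Madhusudanarao and Singh (2026) regulate an ARX plant with bounded noise and $C$ coefficient changes at regret $O((C+1)\log T)$, assuming a detection gap and logarithmic dwell time. We determine how far this can be improved. For every known noise density that is bounded, symmetric, unimodal and compactly supported, the minimax expected regret without a gap or dwell time has exact order $(C+1)\mathsf E(n)+C\,\mathsf D(n)$, where $n=\lceil T/(C+1)\rceil$. The identification cost $\mathsf E$ is a Hellinger integral. The detection cost $\mathsf D$ is set by a Hellinger-type divergence of order about $1/\log n$. The two costs separate: for each $\beta\in(0,1)$, some noise law allows bounded regret on a stationary plant, while a single change costs $\Theta(\log^\beta T)$. With at least two changes, a small fixed gap and dwell time $\ell$ multiply the detection cost by $e^{-\Theta(\ell)}$. Dwell time of order $\log\log T$ is therefore sufficient, and in general necessary, to remove it. Among all bounded noise laws, logarithmic regret is optimal exactly when the Fisher information is finite.

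## 1 Introduction

A self-tuning regulator tries to make the output of an unknown autoregressive plant with exogenous inputs (ARX) equal to its disturbance. For a fixed plant, least-squares designs do this with logarithmic regret (Lai and Wei, 1987; Singh et al., 2024; Liu, 2026). Madhusudanarao and Singh (2026), cited below as MS, allow $C$ abrupt changes in $T$ rounds. Their guarantee gives expected regret $O((C+1)\log T)$ when the noise is bounded, each change has a fixed energy gap, and changes are at least order $\log T$ rounds apart. We ask what a change must cost in this model, and what the gap and the dwell time buy.

The starting point is that bounded noise alters the detection problem. Under Gaussian noise, avoiding false alarms for $T$ rounds takes evidence of order $\log T$, and regret accrues as fast as evidence. Under bounded noise, one residual outside the support refutes the current model. A large change soon produces such a residual. A small change rarely does, but it costs little per round. The most expensive change can lie between these extremes, and its cost need not resemble the cost of identifying the new plant.

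**Contributions.**

1. **The exact order of the regret.** Theorem 3 gives matching upper and lower bounds in $T$ and $C$, with no gap or dwell time. A change costs $\Theta(1)$ under uniform noise and $\Theta(\log\log n)$ under triangular noise. It can cost any fractional power of $\log n$ even when identification costs $O(1)$ (Corollary 4).

2. **The value of a gap and a dwell time.** Theorem 5 shows that a small fixed gap alone does not lower the order when $C\ge2$, because two large changes can conceal a small one. The detection cost decays exponentially in the dwell time. Under the gap and dwell conditions of MS, the optimal order is $(C+1)\mathsf E(n)$.

3. **A criterion for all bounded laws.** Theorem 6 shows that the logarithm can be improved if and only if the noise has infinite Fisher information.

### 1.1 Related Work

MS is the closest work and contains no matching lower bound. Gafni et al. (2026) track a piecewise-constant mean without detectability assumptions. They prove an $O((C+1)\log T)$ upper bound and an $\Omega((C+1)\log n)$ lower bound in the worst case over sub-Gaussian noise. Our bounds hold in closed loop and for each noise law separately, which is what exposes the two different costs.

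The term $\mathsf E$ is a cumulative form of the classical two-point Hellinger bound (Donoho and Liu, 1991; Compton and Valiant, 2025). Fast estimation under irregular noise is also classical (Ibragimov and Has'minskii, 1981), and appears in control through set-membership identification (Li et al., 2023). The divergence behind $\mathsf D$ is the one that Pensia et al. (2024) use to characterize asymmetric testing of two simple hypotheses. We show that it also governs regret when both plants are unknown and missed changes contaminate the estimates.

Several tools are borrowed. The controller combines fixed share (Herbster and Warmuth, 1998), tempered likelihoods (Zhang, 2006), the layers of Auer (2002), a scan in the style of Page (1954), and randomization across a sign change (Foster, 1999). Cycling through candidate models follows switching control (Fu and Barmish, 1986). The detection lower bound adapts the change-of-measure method of Lai (1998).

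## 2 MODEL AND SCOPE

The plant has known orders $p,q\ge1$, a fixed initial history, and dynamics

$$
y_{t+1}=v_t+w_{t+1},\qquad v_t=\theta_t^\top\phi_t,\qquad
\phi_t=(y_t,\dots,y_{t-p+1},u_t,\dots,u_{t-q+1})^\top
$$

for $0\le t<T$. Parameters are written $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)^\top$, and inputs satisfy $|u_t|\le B_u$. A *segment* is a maximal interval on which $\theta_t$ is constant. Let $\phi_t(u)$ be the regressor obtained by choosing $u_t=u$, and let $\mathcal F_t$ be the history through the choice of $u_t$.

As in MS, the regret is $\mathcal R_T=\sum_{t<T}v_t^2$. Define

$$
\mathfrak R(T,C)=\inf\,\sup\ \mathbb E\,\mathcal R_T .
$$

The infimum is over causal randomized policies. The supremum is over deterministic sequences in a known set $\Theta$ with at most $C$ changes.

**Assumption 1 (Model).** The disturbances are i.i.d. with a known law, mean zero and variance $\sigma_w^2>0$, and $w_{t+1}$ is independent of $\mathcal F_t$. The set $\Theta$ is compact with nonempty interior. Its plants are stable and minimum phase, with $b_1>0$. There is $B\ge1$ such that, under every policy and every $\Theta$-valued sequence, all $\theta\in\Theta$ satisfy

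$$
|w_t|,\ \|\theta\|,\ \|\phi_t\|,\ |\theta^\top\phi_t|\le B,
\qquad
\theta^\top\phi_t(-B_u)\le0\le\theta^\top\phi_t(B_u). \tag{1}
$$

The bounds in (1) follow from the switching-stability assumption of MS. The sign condition is their uniform clipping feasibility. An example is $p=q=1$, $\Theta=[-\frac14,\frac14]\times[1,2]$, $|w_t|\le B_u$ and $y_0=0$.

**Assumption 2 (Shape).** The noise has a bounded even density $f$ that is nonincreasing on $[0,\infty)$.

For $0<s\le\frac12$, put

$$
H_s(v)=1-\int f(z-v)^{1-s}f(z)^s\,dz,\qquad H=H_{1/2}.
$$

With $n=\lceil T/(C+1)\rceil$ and $L=2+\log n$, define

$$
\mathsf E(n)=1+\int_{1/n}^1\frac{v}{H(v)}\,dv,
\qquad
\mathsf D(n)=\sup_{0<v\le1}\frac{v^2}{H_{1/L}(v)} .
$$

Detecting a known shift $v$ at false-alarm probability $1/n$ takes about $1/H_{1/L}(v)$ samples, and each costs $v^2$. Thus $\mathsf D$ prices the worst shift.

The constants $c,K,n_0>0$ may vary between occurrences. They depend on the model, the noise law and, in Section 5, the gap. They never depend on $T$, $C$ or the dwell time. We write $\|x\|_V^2=x^\top Vx$.

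## 3 THE CONTROLLER

The controller forecasts $v_t$ and steers that forecast to zero. It has no exploration phase. It works in *epochs* and discards all estimates when an epoch ends.

For $0<\eta\le1$, fix a set $\mathcal N(\eta)\subset\Theta$ of size at most $(K/\eta)^{p+q}$ that has a point within $\eta/B$ of each $\theta\in\Theta$. Call that point $\theta^\circ$. Then $|(\theta-\theta^\circ)^\top\phi_t|\le\eta$.

**Median trackers.** Let $f_\eta^+(z)=\sup_{|x|\le\eta}f(z+x)$. Under Assumption 2, with $K_f=\max\{1,2f(0)\}$,

$$
\int f_\eta^+\le1+K_f\eta . \tag{2}
$$

A *tracker of capacity $N$* takes $\eta=1/(K_fN^2)$ and keeps a probability vector $\pi$ on $\mathcal N=\mathcal N(\eta)$, initially uniform. Its forecast is a median of $\vartheta^\top\phi_t$ under $\vartheta\sim\pi$. On seeing $y_{t+1}$, it multiplies $\pi(\vartheta)$ by $f_\eta^+(y_{t+1}-\vartheta^\top\phi_t)^{1/2}$ and normalizes. It then mixes in the uniform distribution with weight $1/(2N)$. Put

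$$
A_N=2+2\log(4N|\mathcal N|).
$$

**Levels and brackets.** Let $\epsilon_j=\epsilon_0^{2^j}$ and $N_j=\lceil K_1\epsilon_j^{-5}\rceil$ for $j\ge0$. The constants $\epsilon_0\le\frac12$ and $K_1$ are fixed in Appendix C. Level $j$ holds a tracker of capacity $N_j$ and the ridge quantities

$$
V_j=I+\sum\phi_t\phi_t^\top,\qquad \widehat\theta_j=V_j^{-1}\sum\phi_ty_{t+1}.
$$

All of these use only the earlier rounds of the epoch that were assigned to level $j$.

Round $t$ is assigned to the least $j$ with $\|\phi_t\|_{V_j^{-1}}>\epsilon_j^2$. Such a level exists unless $\phi_t=0$, in which case the forecast is zero and the round is ignored. At level $0$, the *bracket* $J_t$ is $[-B,B]$. At level $j\ge1$, it is the interval of radius $\epsilon_{j-1}$ centered at the projection of $\widehat\theta_{j-1}^\top\phi_t$ onto $[-B,B]$. The forecast $\widehat v_t$ is the level-$j$ tracker's forecast, projected onto $J_t$.

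**Input selection.** Let $\widehat v_t(u)$ be the forecast that the regressor $\phi_t(u)$ would receive. If $\widehat v_t(-B_u)\ge0$, apply $-B_u$. Otherwise, if $\widehat v_t(B_u)\le0$, apply $B_u$. In the remaining case, a grid from $-B_u$ to $B_u$ of mesh at most $\mu/B$ has neighbors $u^-<u^+$ with $\widehat v_t(u^-)<0\le\widehat v_t(u^+)$. Apply each with probability $\frac12$. We take $\mu=1/n$.

**Alarms.** One further tracker, of capacity $n$, runs on every round of the epoch and forecasts $\overline v_t$. The *drift alarm* fires when the epoch's running sum satisfies

$$
\sum_t H\big(\operatorname{dist}(\overline v_t,J_t)\big)>A_n+5 .
$$

For $\vartheta\in\mathcal N(1/n)$, let $x=\vartheta^\top\phi_t$ and let $x^0$ be its projection onto $J_t$. With $0/0=0$ and $a/0=\infty$ for $a>0$, set

$$
\Gamma_t(\vartheta)=\max\Big\{1,\frac{f(y_{t+1}-x)}{2f(y_{t+1}-x^0)}\Big\},
\qquad
g_t(\vartheta)=\Gamma_t(\vartheta)\,e^{-2H(x-x^0)} .
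$$

The *outlier alarm* fires when $\prod_{i=t_0}^tg_i(\vartheta)\ge4n|\mathcal N(1/n)|$ for some $\vartheta$ and some $t_0\le t$ in the epoch.

> **Algorithm 1.** On each round $t$:
> 1. Select $u_t$ and observe $y_{t+1}$.
> 2. Update the assigned level and both alarms.
> 3. Start a new epoch if an alarm fires or if $n$ divides $t+1$.

## 4 FINITE-TIME ANALYSIS

**Theorem 3 (Minimax regret).** Under Assumptions 1 and 2, for all $T$ and $C\ge0$ with $n\ge n_0$,

$$
c\{(C+1)\mathsf E(n)+C\,\mathsf D(n)\}\ \le\ \mathfrak R(T,C)\ \le\ K\{(C+1)\mathsf E(n)+C\,\mathsf D(n)\}.
$$

Algorithm 1 attains the upper bound.

*Proof.* See Appendices C and D. ∎

If $C$ is unknown, run the algorithm with $n=T$. By (7) and Lemma 7, this keeps the optimal order whenever $C\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

**Why the controller works.** Each level pays a Hellinger loss proportional to the logarithm of its own capacity, and these payments sum to $\mathsf E(n)$. A change that leaves $v_t$ inside the brackets needs no alarm, since the trackers absorb it. Otherwise, let $e_t$ be the distance from $v_t$ to $J_t$. The drift alarm collects the evidence in moderate likelihood ratios, and the outlier alarm collects the evidence in large ones. Together they keep the expected sum of $H_{1/L}(e_t)$ bounded, up to discretization. The cost is therefore $O(\mathsf D(n))$, even when $e_t$ ranges over many scales.

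For $\alpha\ge0$, let $f_\alpha(z)$ be proportional to $(1-|z|)^\alpha$ on $(-1,1)$. Let $f_\alpha^{\rm mix}$ be the equal mixture of $f_\alpha$ and the uniform density on $[-\frac12,\frac12]$.

**Corollary 4 (Examples).** The following orders hold.

| Noise density | Stationary cost $\mathsf E(n)$ | Cost per change $\mathsf E(n)+\mathsf D(n)$ |
|---|---|---|
| $f_\alpha$, $0\le\alpha<1$ (includes uniform) | $1$ | $1$ |
| $f_1$ (triangular) | $\log\log n$ | $\log\log n$ |
| $f_\alpha$, $\alpha>1$ | $\log n$ | $\log n$ |
| $f_\alpha^{\rm mix}$, $\alpha>1$ | $1$ | $(\log n)^{1-1/\alpha}$ |

*Proof.* See Appendix A.2. ∎

In the last row, the interior jumps of the density make identification fast, but only its thin edges can refute a model outright. The hardest change has size of order $(\log n)^{-1/\alpha}$.

## 5 GAPS AND DWELL TIMES

Apply the unclipped minimum-variance law of $\theta^-$, namely $(\theta^-)^\top\phi_t=0$, to the plant $\theta^+$. Let $1,\gamma_1,\gamma_2,\dots$ be the resulting impulse response from disturbance to output. Fix $h\ge2$. The change *has gap $\Delta$* if

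$$
\sigma_w^2\sum_{j=1}^{h-1}\gamma_j^2\ge\Delta . \tag{3}
$$

MS reduce each of their detectability conditions to (3). Let $\mathfrak R_{\Delta,\ell}(T,C)$ be the minimax regret when all changes have gap $\Delta$ and all segments have length at least $\ell$.

**Theorem 5 (Regret with a gap and a dwell time).** Under Assumptions 1 and 2, there is $\Delta_0>0$ such that, for each fixed $\Delta\in(0,\Delta_0]$, all $n\ge n_0$ and all $1\le\ell\le n/2$,

$$
c\{(C+1)\mathsf E(n)+\lfloor C/2\rfloor\,2^{-\ell}\,\mathsf D(n)\}
\le\mathfrak R_{\Delta,\ell}(T,C)\le
K\{(C+1)\mathsf E(n)+C\,e^{-c\ell}\,\mathsf D(n)\}.
$$

The upper bound holds for every fixed $\Delta>0$. The lower bound uses only changes whose mismatched loop is stable.

*Proof.* See Appendices D and E. ∎

Since $\mathsf D(n)\le KL$, a dwell time of $K\log\log n$ always reduces the order to $(C+1)\mathsf E(n)$. This covers the logarithmic dwell times of MS. For $f_\alpha^{\rm mix}$ and $C\ge2$, a dwell time of order $\log\log n$ is also necessary.

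**The concealed change.** In the lower bound, the plant jumps far away, stays for $\ell$ rounds, and returns to a value slightly different from the original. Both jumps satisfy (3). With probability at least $2^{-\ell}$ the excursion leaves no statistical trace, and the controller then faces a small change with no gap.

## 6 ARBITRARY BOUNDED NOISE

We now drop Assumption 2. The Fisher information is $\mathcal I=\int_{f>0}(f')^2/f$ if the noise has an absolutely continuous density $f$ on $\mathbb R$, and $\mathcal I=\infty$ otherwise.

**Theorem 6 (When the logarithm is optimal).** Suppose Assumption 1 holds.

1. If $\mathcal I<\infty$, there is $\Delta_0>0$ such that, for $\Delta\le\Delta_0$, $n\ge n_0$ and $\ell\le n/2$,
$$c(C+1)\log n\le\mathfrak R_{\Delta,\ell}(T,C)\le\mathfrak R(T,C)\le K(C+1)\log n .$$
2. If $\mathcal I=\infty$, then $\mathfrak R(T,C)=o((C+1)\log n)$ as $n\to\infty$, uniformly in $C$.

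*Proof.* See Appendix F. ∎

## 7 LIMITATIONS

The upper bounds use the noise law, whereas MS need only its variance and a bound on its magnitude. The lower bounds apply in either case. Our guarantees are in expectation, and the exact formula requires Assumption 2. We do not determine leading constants or the constant in the exponent of Theorem 5. The nets grow exponentially with $p+q$, so Algorithm 1 establishes attainability and is not a practical design.

## 8 CONCLUSION

Under bounded noise, a plant change has two separate prices, one for identification and one for detection. Their sum gives the minimax regret. A fixed gap with doubly logarithmic dwell time removes the second price, and the remaining logarithm is unavoidable exactly when the Fisher information is finite.

## ROADMAP OF THE APPENDICES

Appendix A proves the divergence estimates and Corollary 4. Appendix B analyzes the trackers and the input rule. Appendix C proves the upper bound in Theorem 3, and Appendix D proves the lower bounds in Theorems 3 and 5. Appendix E completes Theorem 5. Appendix F proves Theorem 6.

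## A DIVERGENCE ESTIMATES

### A.1 Basic Inequalities

Put $\iota(v)=v^2/H(v)$, and let $\mathrm{TV}(v)$ be the total variation distance between $f$ and $f(\cdot-v)$.

**Lemma 7.** Under Assumptions 1 and 2, the following hold for $0<s\le\frac12$.

(a) $H_s$ is even and nondecreasing in $|v|$, and $\sqrt H$ is subadditive. Also $H(v)\le\mathrm{TV}(v)\le f(0)|v|$, and $H_{\lambda s}\ge\lambda H_s$ for $0<\lambda\le1$.

(b) If $0<v\le v'$, then $\iota(v)\le4\iota(v')$ and $\iota(2v)\le4\iota(v)$. On $(0,2B]$, $\iota\le16B^2$.

(c) For real $x,k\ge1$, $\mathsf E(x^k)\le4k\,\mathsf E(x)$. Moreover $1\le\mathsf D(n)\le KL$, and

$$
v^2\le4B^2\,\mathsf D(n)H_{1/L}(v)\quad(|v|\le2B),
\qquad
\frac{v^2}{H_{1/L}(v)}\le K\,\mathsf E(n)\quad(0<v\le n^{-1/8}).
$$

(d) With $R=f(z)/f(z-v)$ on the set where $f(z-v)>0$,

$$
\int f(z-v)\,[1-(2R)^s]_+\,dz\ \ge\ H_s(v)-8sH(v).
$$

*Proof.* (a) Both $f^{1-s}$ and $f^s$ are positive mixtures of indicators of centered intervals. The overlap of two such intervals is even and nonincreasing in the size of their relative shift. Subadditivity is the triangle inequality for translates of $\sqrt f$ in $L^2$. Next, $\sqrt{ab}\ge\min\{a,b\}$ gives $H\le\mathrm{TV}$, and $\mathrm{TV}(v)=\mathbb P(|w|\le|v|/2)$. For the last claim, integrate $a^{1-\lambda s}b^{\lambda s}\le(1-\lambda)a+\lambda a^{1-s}b^s$.

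(b) With $k=\lceil v'/v\rceil\le2v'/v$, part (a) gives $H(v')\le k^2H(v)$. The other claims follow from $H(2v)\ge H(v)$ and $H(2B)=1$.

(c) We have $\mathsf E(x)=1+\int_0^{\log x}\iota(e^{-z})\,dz$. Rescaling $z$ and using (b) proves the first claim. The same formula gives $\iota(n^{-1/8})\log n\le32\,\mathsf E(n)$. By (a), $v^2/H_{1/L}(v)\le L\iota(v)/2$. Together with (b), this proves $\mathsf D(n)\le KL$ and the last claim. The rest follows from $H_{1/L}\le1$ and monotonicity.

(d) For all $R\ge0$,

$$
1-R^s+s(R-1)\le[1-(2R)^s]_++4s(1-\sqrt R)^2 . \tag{4}
$$

If $R\ge\frac12$, use $1-R^s\le2s(R^{-1/2}-1)$. The left side is then at most $s(1-\sqrt R)^2(1+2R^{-1/2})$, and $1+2\sqrt2<4$. If $R<\frac12$, the left side minus $1-(2R)^s$ is at most $s(\log2-\frac12)$, which is less than $4s(1-2^{-1/2})^2$.

Integrate (4) against $f(z-v)$. The left side becomes $H_s(v)-s\int_{f(z-v)=0}f(z)\,dz$. Hence $H_s(v)$ is at most the integral in (d) plus $4s\int(\sqrt{f(z-v)}-\sqrt{f(z)})^2dz=8sH(v)$. ∎

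### A.2 Proof of Corollary 4

Take $0<v\le\frac18$. For $f_\alpha$, points within $2v$ of $\pm1$ contribute order $v^{1+\alpha}$ to $H(v)$. By the mean value theorem, the other points contribute order $\alpha^2v^2\int_{2v}^1x^{\alpha-2}dx$. Thus $H(v)$ has order $v^{1+\alpha}$, $v^2\log(1/v)$ or $v^2$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. This gives $\mathsf E$ in the first three rows.

For every density in the table, Hölder's inequality gives

$$
H_s(v)\ge1-\mathbb P(w\le1-v)^{1-s}\ge cv^{1+\alpha}.
$$

So $\mathsf D=O(1)$ when $\alpha\le1$. The third row follows from $\mathsf D\le KL$.

For $f=f_\alpha^{\rm mix}$, the jump at $\frac12$ gives $H(v)\ge cv$. Therefore $\mathsf E=O(1)$ and $H_s(v)\ge c(sv+v^{1+\alpha})$. Conversely, $f(z+v)\ge cf(z)$ for $z\le1-2v$, and $1-x^s\le Ks|1-x|$ for $x\ge c$. Hence

$$
H_s(v)=\mathbb E\Big[1-\frac{f(w+v)^s}{f(w)^s}\Big]
\le\mathbb P(w>1-2v)+Ks\,\mathrm{TV}(v)\le K(v^{1+\alpha}+sv).
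$$

With $s=1/L$, it follows that $\mathsf D(n)$ has the order of $\sup_{0<v\le1}v/(s+v^\alpha)$, which is of order $s^{1/\alpha-1}$. ∎

## B TRACKING AND INPUT SELECTION

**Lemma 8 (Median tracker).** Let the noise have any density $f$ satisfying (2) for some $K_f\ge1$ and all $\eta\le1$. Let $\Psi\ge0$ be nondecreasing with $\Psi(|x|)\le H(x)$. Suppose a tracker of capacity $N$ is used at most $N$ times, and its use on round $t$ is decided by $\mathcal F_t$. Write $\widetilde v_t$ for its forecasts. Let $S$ be the sum of $\Psi(|\widetilde v_t-v_t|)$ over its uses from a stopping time $\sigma$ to the end of that segment. Then, for $x\ge0$,

$$
\mathbb P(S>A_N+2x\mid\mathcal F_\sigma)\le e^{-x},\qquad
\mathbb E[S\mid\mathcal F_\sigma]\le A_N+2 .
$$

*Proof.* Let $\theta$ be the segment's parameter. On each use, put

$$
Z_t=\sum_\vartheta\pi_t(\vartheta)\sqrt{f_\eta^+(y_{t+1}-\vartheta^\top\phi_t)/f(w_{t+1})}.
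$$

For $\vartheta=\theta^\circ$, the square root is at least one. Each update therefore multiplies $\pi(\theta^\circ)$ by at least $(1-\frac1{2N})/Z_t$. This weight always lies in $[1/(2N|\mathcal N|),1]$, so $\prod Z_t\ge1/(4N|\mathcal N|)$.

Using $\sqrt{f_\eta^+}\le\sqrt f+\sqrt{f_\eta^+-f}$, Cauchy–Schwarz and (2),

$$
\mathbb E[Z_t\mid\mathcal F_t]\le1-\sum_\vartheta\pi_t(\vartheta)H(\vartheta^\top\phi_t-v_t)+\frac1N
\le1-\frac12\Psi(|\widetilde v_t-v_t|)+\frac1N .
$$

The second step holds because at least half of the weight lies at least as far from $v_t$ as the median does. Thus the product of $Z_t\exp\{\frac12\Psi(|\widetilde v_t-v_t|)-\frac1N\}$ is a nonnegative supermartingale. Its final value is at least $e^{(S-A_N)/2}$. Markov's inequality and integration finish the proof. ∎

Under Assumption 2 we take $\Psi=H$.

**Lemma 9 (Input selection).** For any forecast function and any $\vartheta\in\Theta$, the input rule gives

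$$
|\vartheta^\top\phi_t|\le\mu+\max_u|\widehat v_t(u)-\vartheta^\top\phi_t(u)|,
$$

where $u$ ranges over the one or two inputs that the rule may apply. Consequently, $\mathbb E v_t^2\le2\mu^2+4\,\mathbb E(\widehat v_t-v_t)^2$.

*Proof.* Call the maximum $m$. At an endpoint, the forecast and $\vartheta^\top\phi_t$ lie on opposite sides of zero by (1). Otherwise, $\vartheta^\top\phi_t(u^-)\le m$ and $\vartheta^\top\phi_t(u^+)\ge-m$. These two numbers differ by at most $\mu$, so both have magnitude at most $m+\mu$. For the last claim, take $\vartheta=\theta_t$ and note that the maximizing input is applied with probability at least $\frac12$. ∎

## C DETECTION AND THE UPPER BOUND

Each round at level $j$ multiplies $\det V_j$ by more than $1+\epsilon_j^4$. After $m$ such rounds, $\det V_j\le(1+mB^2)^{p+q}$, so $m\epsilon_j^4\le Km^{1/5}$. We can therefore fix $K_1$, independently of $\epsilon_0$, so that level $j$ receives at most $N_j$ rounds per epoch.

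A *stretch* is a nonempty intersection of an epoch and a segment. Its start $\sigma$ is a stopping time. Its *age* $k$ is the number of rounds of the epoch before $\sigma$. Put $e_t=\operatorname{dist}(v_t,J_t)\le2B$.

**Lemma 10 (One stretch).** Conditionally on $\mathcal F_\sigma$, with sums taken over the stretch:

(i) $\mathbb E\sum(\widehat v_t-v_t)^2\le K\mathsf E(n)+2\,\mathbb E\sum e_t^2$.

(ii) $\mathbb E\sum e_t^2\le K(1+k)^{10}$.

(iii) If $k=0$, the stretch ends in an alarm with probability at most $\frac12$.

(iv) $\mathbb E\sum e_t^2\le K\mathsf D(n)$.

These bounds hold for any causal choice of inputs, and also if epochs are ended at additional stopping times.

*Proof.* Let $\theta$ be the parameter on the stretch.

(i) Let $\widetilde v_t$ be the forecast of the assigned level's tracker, and put $d_t=\min\{|\widetilde v_t-v_t|,|J_t|\}$. Projection gives $|\widehat v_t-v_t|\le d_t+e_t$. At level $j+1$, we have $|J_t|=2\epsilon_j$, so Lemma 7(b) gives $d_t^2\le16\,\iota(\epsilon_j)H(\widetilde v_t-v_t)$. By Lemma 8, this level contributes to $\mathbb E\sum d_t^2$ at most

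$$
K\iota(\epsilon_j)\log\frac1{\epsilon_j}\le K\int_{\epsilon_j}^{\sqrt{\epsilon_j}}\frac{v}{H(v)}\,dv .
$$

The intervals of integration do not overlap. The levels with $\epsilon_j\ge1/n$ therefore contribute at most $K\mathsf E(n)$. The later levels together contribute at most $n(2/n)^2$, and level $0$ contributes at most $4B^2N_0$.

(ii) We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable vectors $X_t$, conditionally $B$-sub-Gaussian noise $w_{t+1}$ and $V=I+\sum X_tX_t^\top$, it states that with probability at least $1-\delta$, at all times,

$$
\Big\|\sum X_tw_{t+1}\Big\|_{V^{-1}}^2\le B^2\log(\det V/\delta^2).
$$

Apply it to the level-$j$ rounds of the stretch with $\delta=\epsilon_j^{11}$, and call the failure event $\mathcal B_j$. Here $V\preceq V_j$, and

$$
V_j(\widehat\theta_j-\theta)=\sum\phi_t(y_{t+1}-\theta^\top\phi_t)-\theta .
$$

At most $k$ summands predate $\sigma$, and each has $V_j^{-1}$-norm at most $3B$. Outside $\mathcal B_j$, it follows that

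$$
\|\widehat\theta_j-\theta\|_{V_j}\le K\sqrt{\log(1/\epsilon_j)}+B+3Bk,
$$

where $K$ does not depend on $\epsilon_0$. Fix $\epsilon_0\le\frac12$ so that the first two terms total at most $1/(2\epsilon_j)$ for every $j$.

A round at level $j+1$ has $\|\phi_t\|_{V_j^{-1}}\le\epsilon_j^2$. Hence $e_t=0$ on all such rounds, unless $\mathcal B_j$ occurs or $1/\epsilon_j<6Bk$. There are at most $K\epsilon_j^{-10}$ such rounds. Since $e_t=0$ at level $0$,

$$
\mathbb E\sum e_t^2\le K\sum_j\epsilon_j+K\sum_{j:\,1/\epsilon_j<6Bk}\epsilon_j^{-10}\le K(1+k)^{10}.
$$

(iii) When $k=0$, we have $v_t\in J_t$ throughout, except with probability $\sum_j\epsilon_j^{11}\le\frac18$. While this inclusion holds, the drift statistic is at most $\sum H(\overline v_t-v_t)$. By Lemma 8, that sum exceeds $A_n+5$ with probability at most $\frac18$.

Next we show that $v_t\in J_t$ implies $\mathbb E[g_t(\vartheta)\mid\mathcal F_t]\le1$. This is trivial if $x=x^0$. By symmetry, assume $x>x^0\ge v_t$. If $f(y-x)>2f(y-x^0)$, then $y>x^0$, and so $f(y-v_t)\le f(y-x^0)$. Using $(a-2b)_+\le2(\sqrt a-\sqrt b)^2$,

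$$
\mathbb E[\Gamma_t\mid\mathcal F_t]\le1+\frac12\int\big(f(y-x)-2f(y-x^0)\big)_+dy\le1+2H(x-x^0).
$$

Each product in the outlier alarm, stopped before the first round with $v_t\notin J_t$, is thus a nonnegative supermartingale. There are at most $n|\mathcal N(1/n)|$ products. By the maximal inequality, the probability that any of them reaches the threshold is at most $\frac14$. The three probabilities sum to $\frac12$.

(iv) Take $\theta^\circ\in\mathcal N(1/n)$ and put $e_t^\circ=\operatorname{dist}((\theta^\circ)^\top\phi_t,J_t)$. Then $|e_t-e_t^\circ|\le1/n$. By Lemma 7(a),

$$
H(e_t^\circ)\le3\{f(0)/n+H(\overline v_t-v_t)+H(\operatorname{dist}(\overline v_t,J_t))\}.
$$

The drift statistic never exceeds $A_n+6$ within an epoch. Lemma 8 therefore gives

$$
\mathbb E\sum H(e_t^\circ)\le KL . \tag{5}
$$

Let $s=1/L$ and $X_t=1-\Gamma_t(\theta^\circ)^{-s}$, so that $0\le X_t\le\min\{1,s\log\Gamma_t(\theta^\circ)\}$. The outlier alarm is silent before the last round of the stretch. Hence, on every path,

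$$
\sum X_t\le1+s\log(4n|\mathcal N(1/n)|)+2s\sum H(e_t^\circ).
$$

By (5), $\mathbb E\sum X_t\le K$.

The conditional law of $y_{t+1}$ is within $f(0)/n$ in total variation of $f(\cdot-(\theta^\circ)^\top\phi_t)$. Lemma 7(d) then yields

$$
\mathbb E[X_t\mid\mathcal F_t]\ge H_s(e_t^\circ)-8sH(e_t^\circ)-f(0)/n .
$$

Whether round $t$ belongs to the stretch is decided by $\mathcal F_t$. Summing and using (5) again, we obtain

$$
\mathbb E\sum H_{1/L}(e_t^\circ)\le K. \tag{6}
$$

Now apply Lemma 7(c) to (6), and use $e_t^2\le2(e_t^\circ)^2+2/n^2$. ∎

**Proof of the upper bound in Theorem 3.** For use in Appendix E, allow $F$ additional restarts. Let $S$ be the number of stretches. A stretch starts at a multiple of $n$, a change, an additional restart, or after an alarm.

Every stretch of positive age starts at a change, so at most $C$ alarms end such stretches. By Lemma 10(iii), the other alarms have expected number at most $\frac12\mathbb ES$. Since $S\le T$ is finite, it follows that $\mathbb ES\le2(\lceil T/n\rceil+2C+\mathbb EF)$.

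Let $\Xi_\tau$ be the sum of $e_t^2$ over the stretch that starts at the change time $\tau$. All other stretches have age zero. Lemma 10(i) and (ii) give

$$
\mathbb E\sum_{t<T}(\widehat v_t-v_t)^2\le K(\lceil T/n\rceil+C+\mathbb EF)\,\mathsf E(n)+2\sum_\tau\mathbb E\,\Xi_\tau . \tag{7}
$$

For Algorithm 1, $F=0$ and $\lceil T/n\rceil\le C+1$. Lemma 10(iv) gives $\mathbb E\,\Xi_\tau\le K\mathsf D(n)$, and Lemma 9 completes the proof. ∎

## D LOWER BOUNDS

Let $\theta(\xi)$ be a fixed interior point of $\Theta$ with $\xi$ added to $a_1$. Choose $0<r\le\min\{\frac12,1/(2B\|f\|_\infty)\}$ so that $\theta(\xi)\in\Theta$ for $0\le\xi\le r$. All sequences below take values on this line segment.

For a change from $\xi$ to $\xi'$, the mismatched loop obeys $y_{t+1}=(\xi'-\xi)y_t+w_{t+1}$. It is stable, because $|\xi'-\xi|\le\frac12$ and the input polynomial is minimum phase. If $|\xi'-\xi|\ge r/3$, the change has gap $\Delta_0=\sigma_w^2r^2/9$.

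Fix a policy, and put $n'=\lfloor T/(C+1)\rfloor\ge n/2$.

### D.1 A Weighted Two-Point Inequality

**Lemma 11.** Let $t\ge1$. Suppose two sequences $\xi^0,\xi^1$ differ by exactly $\epsilon$ on round $t$. Suppose that before $t$ they agree, except on at most $m$ rounds where they differ by at most $\epsilon$, and on $\ell\ge0$ other rounds. If $0<s\le\frac12$ and

$$
m\sup_{|x|\le B\epsilon}H_s(x)\le\tfrac1{10},\qquad W^s\ge e^{1/4},
$$

then $\mathbb E_1v_t^2+W\,\mathbb E_0v_t^2\ge c\,2^{-\ell}\epsilon^2$. For $\ell=0$, this holds for any bounded density.

*Proof.* Let $P_0,P_1$ be the laws of the history through $u_t$. On each of the $\ell$ exceptional rounds, the two conditional output densities are translates by at most $Br$. Their minimum has mass at least $\frac12$ by Lemma 7(a). Replace both densities by the normalized minimum, and call the resulting laws $\widetilde P_0,\widetilde P_1$. Then $P_i\ge2^{-\ell}\widetilde P_i$, so it suffices to prove the bound $c\epsilon^2$ for the new laws.

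The new laws have the same transition kernels except on at most $m$ rounds, where the output is shifted by at most $B\epsilon$. Integrating one round at a time gives

$$
\int(d\widetilde P_1)^{1-s}(d\widetilde P_0)^s\ge\tfrac9{10}.
$$

Put $\kappa=1/(800\|f\|_\infty)$ and $A=\{|\theta(\xi_t^0)^\top\phi_t|\ge\kappa\epsilon/2\}$. If $\widetilde P_0(A)\ge1/W$, the term weighted by $W$ is at least $\kappa^2\epsilon^2/4$.

Otherwise, Hölder's inequality on $A$ and on $A^c$ gives

$$
\tfrac9{10}\le\widetilde P_0(A)^s+\widetilde P_1(A^c)^{1-s}\le e^{-1/4}+\widetilde P_1(A^c)^{1/2},
$$

so $\widetilde P_1(A^c)\ge1/100$. The conditional density of $y_t$ is at most $2\|f\|_\infty$, so $\widetilde P_1(|y_t|<\kappa)\le1/200$. The event $A^c\cap\{|y_t|\ge\kappa\}$ thus has probability at least $1/200$, and on it $|\theta(\xi_t^1)^\top\phi_t|\ge\kappa\epsilon/2$. ∎

### D.2 The Identification Term

Divide the horizon into $C+1$ segments of length at least $n'$. Draw their parameters independently and uniformly, alternately from $[0,r/3]$ and $[2r/3,r]$. Every resulting sequence has gap $\Delta_0$ and dwell time at least $n/2$.

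Fix $\epsilon_*\in(0,r/6]$ with $H(B\epsilon_*)\le\frac1{10}$. Consider a round $t$ preceded by $m\ge1$ rounds of its segment. Let $\epsilon\le\epsilon_*$ satisfy $mH(B\epsilon)\le\frac1{10}$. Hold the other segments fixed, and pair each $\xi$ in the lower half of its interval with $\xi+\epsilon$. Apply Lemma 11 with $s=\frac12$, $W=2$ and $\ell=0$, and integrate over $\xi$. The prior average of $\mathbb Ev_t^2$ is then at least $c\epsilon^2$.

This holds for every such $\epsilon$. Summing over the segment bounds its average regret below by

$$
c\int_0^{\epsilon_*}\epsilon\cdot\#\{1\le m<n':mH(B\epsilon)\le\tfrac1{10}\}\,d\epsilon
\ \ge\ c\int_{n^{-1/2}}^{\epsilon_*}\frac{\epsilon}{H(\epsilon)}\,d\epsilon .
$$

Here we used $H(B\epsilon)\le KH(\epsilon)$, and $1/H(\epsilon)\le Kn$ for $\epsilon\ge n^{-1/2}$.

For $n\ge n_0$, the last integral is bounded away from zero and differs from $\mathsf E(\sqrt n)$ by a constant. By Lemma 7(c), it is at least $c\,\mathsf E(n)$. This proves the lower bound $c(C+1)\mathsf E(n)$ in Theorems 3 and 5.

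### D.3 The Detection Term

For Theorem 3, take $\ell=0$ and $C'=C$. For Theorem 5, take the given $\ell$ and $C'=\lfloor C/2\rfloor$.

Let $s=1/L$, and choose $v\in(0,1]$ with $v^2/H_s(v)\ge\mathsf D(n)/2$. If $v\le n^{-1/8}$ or $\ell>\sqrt n$, then $2^{-\ell}\mathsf D(n)\le K\mathsf E(n)$ by Lemma 7(c), and D.2 suffices. Otherwise, put

$$
\epsilon=\frac{rv}{2B},\qquad m=\Big\lceil\frac1{10H_s(v)}\Big\rceil,\qquad N=\lfloor n'/4\rfloor .
$$

Then $B\epsilon\le v$. Lemma 7(a) and (b) give $m\le KLn^{1/4}\le n^{1/3}$ for $n\ge n_0$.

Take the first $C'$ blocks of $n'$ rounds. The plant alternates between the base values $0$ and $\epsilon$, switching once per block. In each block, the first round $\tau$ of the new base value is drawn independently and uniformly from the set $U$ of the block's last $2N$ rounds. On the $\ell$ rounds before $\tau$, set $\xi=r$.

There are at most $C$ changes. When $\ell\ge1$, every jump has size at least $r/2$, and every segment has length at least $\ell$.

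Fix one block and the switching times of the others. Let $t$ be the $i$th element of $U$, where $m\le i\le N$. Write $\mathbb E_\tau$ for expectation with switching time $\tau$. At least $N-\ell\ge m\sqrt n$ values of $\tau$ exceed $t+\ell$. They all give the same law through round $t$, whose expectation we denote by $\mathbb E_\infty$. The prior average of $\mathbb Ev_t^2$ is therefore at least

$$
\frac1{2N}\sum_{\tau=t-m+1}^{t}\big(\mathbb E_\tau v_t^2+\sqrt n\,\mathbb E_\infty v_t^2\big)\ \ge\ \frac{cm}{N}\,2^{-\ell}\epsilon^2 .
$$

The last step is Lemma 11. It applies because $(m-1)H_s(B\epsilon)\le\frac1{10}$ and $n^{s/2}\ge e^{1/4}$.

There are at least $N/2$ such rounds $t$. Each block thus costs at least $c\,2^{-\ell}m\epsilon^2\ge c\,2^{-\ell}\mathsf D(n)$. Summing over the $C'$ blocks and averaging with the bound from D.2 proves both lower bounds. ∎

## E THE UPPER BOUND WITH A GAP

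### E.1 A Coarse Candidate

This construction needs only Assumption 1. Let $[w_-,w_+]$ be the smallest closed interval carrying the noise, and fix $\eta\in(0,1]$. Order $\mathcal N(\eta)$ cyclically and hold one candidate $\vartheta_t$. *Reject* it, and move to the next, when

$$
y_{t+1}-\vartheta_t^\top\phi_t\notin[w_--\eta,\ w_++\eta].
$$

The point $\theta^\circ$ is never rejected while $\theta$ is active. Each segment therefore contains at most $|\mathcal N(\eta)|$ rejections.

Call a round *bad* if $|\vartheta_t^\top\phi_t-v_t|>2\eta$. A bad round causes a rejection with conditional probability at least

$$
\rho=\min\{\mathbb P(w\ge w_+-\eta),\ \mathbb P(w\le w_-+\eta)\}>0 .
$$

Consequently,

$$
\mathbb E\,\#\{\text{bad rounds}\}\le(C+1)|\mathcal N(\eta)|/\rho . \tag{8}
$$

### E.2 Far Candidates Are Rejected Quickly

Let $z$ be the backward shift, and put $a_\theta(z)=\sum_ia_iz^{i-1}$ and $b_\theta(z)=\sum_jb_jz^{j-1}$. With $Q_{\theta,\vartheta}=a_\theta b_\vartheta-a_\vartheta b_\theta$, eliminating the input gives

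$$
b_\vartheta(z)\,(\theta^\top\phi_t)-b_\theta(z)\,(\vartheta^\top\phi_t)=Q_{\theta,\vartheta}(z)\,y_t . \tag{9}
$$

If $Q_{\theta^+,\theta^-}=0$, then (9) shows that the mismatched loop started from rest has $v_t\equiv0$. So (3) implies $Q_{\theta^+,\theta^-}\ne0$.

The relation $Q_{\theta,\vartheta}=0$ is equality of the rational functions $a/b$, so it is an equivalence relation. The pairs satisfying (3) form a compact set. Hence there is $d_0>0$ such that, for each such pair and each $\vartheta\in\Theta$, at least one of $Q_{\theta^-,\vartheta}$ and $Q_{\theta^+,\vartheta}$ has a coefficient of magnitude at least $d_0$. Call $\vartheta$ *far from* $\theta$ when $Q_{\theta,\vartheta}$ has such a coefficient.

Modify Algorithm 1 in three ways:

- Before selecting the input, project $\widehat v_t(u)$ onto the interval of radius $2\eta$ around $\vartheta_t^\top\phi_t(u)$.
- Take $\mu=\min\{\eta,1/n\}$.
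- Start a new epoch after each rejection. The candidate is kept across all other restarts.

Lemma 9 now gives $|\vartheta_t^\top\phi_t|\le3\eta$ on every round.

Suppose that rounds $t,\dots,t+p+q$ have parameter $\theta$, and that $\vartheta=\vartheta_t$ is far from $\theta$. If these rounds contain neither a rejection nor a bad round, then $|v_i|\le5\eta$ on all of them. Substituting $y_{i+1}=v_i+w_{i+1}$ into (9) gives

$$
|Q_{\theta,\vartheta}(z)\,w_{t+p+q}|\le K\eta,
$$

with $K$ independent of $\eta$.

Since $Q_{\theta,\vartheta}$ has degree at most $p+q-2$, this variable involves only disturbances after time $t$. Given $\mathcal F_t$, it has density at most $f(0)/d_0$. Fix $\eta$ so small that the displayed event has conditional probability at most $\frac12$.

A rejection or a bad round thus occurs with probability at least $\frac12$. Conditioning at the first bad round shows that a rejection occurs with probability at least $\rho/4$. Iterating, a far candidate survives $x$ consecutive rounds of the segment with conditional probability at most $Ke^{-cx}$.

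### E.3 Proof of the Upper Bound in Theorem 5

The extra projection can increase the forecast error only on bad rounds, whose expected cost is $K(C+1)$ by (8). There are $F\le K(C+1)$ additional restarts. By (7) and Lemma 9, it remains to bound $\mathbb E\,\Xi_\tau$ for a change from $\theta^-$ to $\theta^+$ at time $\tau$.

If $\vartheta_\tau$ is far from $\theta^+$, the stretch has conditional expected length at most $K$.

Otherwise, the event $\mathcal A$ that $\vartheta_\tau$ is far from $\theta^-$ occurs. Let $k$ be the age of the stretch. For $x\le\ell$, the event $\mathcal A\cap\{k\ge x\}$ requires the candidate held at time $\tau-x$ to be far from $\theta^-$ and to survive $x$ rounds of that plant. Its probability is at most $Ke^{-cx}$. Lemma 10(ii) and (iv) now give

$$
\mathbb E\,\Xi_\tau\le K+K\sum_{x<\ell}(1+x)^{10}e^{-cx}+Ke^{-c\ell}\mathsf D(n)\le K+Ke^{-c\ell}\mathsf D(n).
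$$

Substitution into (7) completes the proof. ∎

## F PROOF OF THEOREM 6

**Lower bound.** If $\mathcal I<\infty$, then $\|f\|_\infty\le\int|f'|\le\sqrt{\mathcal I}$. Also, $\sqrt f$ has a weak derivative with squared $L^2$ norm $\mathcal I/4$, so $H(x)\le\mathcal Ix^2/8$. Repeat D.2 with this quadratic in place of $H$. Each segment costs at least $c\int_{n^{-1/2}}^{\epsilon_*}d\epsilon/\epsilon\ge c\log n$.

**Upper bounds.** Fix any finite $M$ with $0<M<\mathcal I$. Fisher information is lower semicontinuous under weak convergence (Huber, 1981, Section 4.4). Convolving the noise law with a sufficiently narrow smooth density of compact support therefore gives a smooth, compactly supported density $\tilde f$ with Fisher information above $M$. Being Lipschitz, $\tilde f$ satisfies (2) for some constant.

Let $\widetilde H$ be the function $H$ computed from $\tilde f$. Fatou's lemma gives $\liminf_{x\to0}\widetilde H(x)/x^2>M/8$. Moreover, $\widetilde H$ is continuous, positive away from zero, and equal to one for large $|x|$. So for some $\eta\in(0,1]$ and all $x$,

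$$
\widetilde H(x)\ge\Psi(|x|):=\frac M8\min\{|x|,4\eta\}^2 .
$$

Run a tracker of capacity $n$ for $\tilde f$, restarted every $n$ rounds. Feed it $y_{t+1}$ plus an independent draw from the smoothing density. Run the candidate of E.1 on the original outputs. Project the tracker's forecast $\widetilde v_t$ onto the interval of radius $2\eta$ around $\vartheta_t^\top\phi_t$, and select inputs with $\mu=1/n$.

On a round that is not bad, the squared forecast error is at most $(8/M)\Psi(|\widetilde v_t-v_t|)$. Changes and restarts cut the horizon into at most $2C+1$ intervals. Lemma 8, Lemma 9 and (8) yield

$$
\mathbb E\,\mathcal R_T\le(C+1)\Big(\frac KM\log n+K_M\Big),
$$

where $K$ does not depend on $M$, and $K_M$ does not depend on $T$ or $C$. One choice of $M$ completes part 1. If $\mathcal I=\infty$, let $n\to\infty$ and then $M\to\infty$ to obtain part 2. ∎
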